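# Exact Regret and Minimax Optimality of Hybrid Nearest Neighbour Classifiers for Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Soleymani (2025) bound the regret of their hybrid weighted nearest neighbour classifier, trained on $n$ labelled and $m$ unlabelled points in $\mathbb R^d$, by a quantity which is at best of order $n^{-6/(d+6)}$. We find the exact leading term of this regret, under fewer assumptions and for general monotone weights. The rate improves to $n^{-4/(d+4)}m^{-4d/\{(d+4)(d+6)\}}+n^{-8/(d+8)}$, and is sharp outside degenerate cases. We then show that a second hybrid classifier can beat the minimax rate of all supervised classifiers. If one class density has smoothness $\alpha\ge1$ and the other has smoothness $\beta\ge\alpha$, it attains the regret $n^{-2\beta/(2\beta+d)}+(n+m)^{-2\alpha/(2\alpha+d)}$, which we prove to be minimax. Not knowing which class is smoother adds exactly the term $n^{-2\alpha/(2\alpha+1)}$. A smoothed validation procedure tunes the classifier from the data, with no logarithmic loss when $\beta<\alpha d$.

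**Keywords:** classification, minimax rate, nearest neighbour, pseudo-label, semi-supervised learning.

## 1. Introduction

A nearest neighbour classifier labels a test point by a vote among the closest of $n$ labelled observations (Fix and Hodges, 1951). Its accuracy is measured by its regret, the amount by which its error rate exceeds that of the Bayes rule. Samworth (2012) shows that deterministic non-negative voting weights give a regret of order $n^{-4/(d+4)}$ at best, outside degenerate cases. With four derivatives on the class densities, he obtains $n^{-8/(d+8)}$ by admitting negative weights. Okuno and Shimodaira (2020) reach the same rate by extrapolation, and Audibert and Tsybakov (2007) by local polynomial fitting.

Unlabelled data are known to help under particular kinds of structure. Rigollet (2007) assumes that classes form clusters, and Azizyan et al. (2013) assume smoothness in a density-sensitive metric. Cannings et al. (2020) use unlabelled data to adapt the number of neighbours to the tails of the feature distribution.

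Lee and Soleymani (2025) use $m$ unlabelled points to correct bias. They pseudo-label these points by one nearest neighbour vote, take a second vote among the pseudo-labels, and combine the two. Assuming four derivatives, their Theorem 1 and Corollary 2 improve on $n^{-4/(d+4)}$ when $m$ grows faster than $n^{2/(d+4)}$. Their bound levels off at $n^{-6/(d+6)}$ once $m$ reaches $n^{(d+4)/(d+6)}$, and so remains above the best supervised rate.

We first determine the regret of this classifier exactly. It improves on $n^{-4/(d+4)}$ whenever $m\to\infty$, reaches $n^{-6/(d+6)}$ already at $m=n^{1/2}$, and goes on to the minimax order $n^{-8/(d+8)}$. We then go below the supervised minimax rate. For this it is enough that one class density be smoother than the other. We find the minimax regret for every pair $(n,m)$ in that setting, and attain it by a hybrid classifier with a different choice of pseudo-labels. To our knowledge these rates are new.

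Several ingredients have precedents. The second classifier combines the density estimator of Mack and Rosenblatt (1979) with an identity familiar from positive-unlabelled learning (du Plessis et al., 2014). Its form resembles prediction-powered inference (Angelopoulos et al., 2023). Related two-term rates arise in regression when the auxiliary sample carries responses or external predictions (Lin and Reimherr, 2024; Su et al., 2026), whereas ours carries features only. Our validation procedure builds on the smoothed score of Horowitz (1992) and Feng et al. (2019), who treat linear boundaries, and on the comparison of scales in Lepskii (1990). Hall and Kang (2005) also use smoothing to tune a classifier.

Section 2 defines the two classifiers, and Section 3 gives a motivating calculation. Section 4 states the results, and Section 5 discusses their limits. The Appendix contains the proofs.

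## 2. Hybrid nearest neighbour classifiers

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample in $\mathbb R^d\times\{1,2\}$. The two classes have densities $f,g$ and prior probabilities $\pi_f,\pi_g\in(0,1)$. Write
$$f_\pi=\pi_ff+\pi_gg,\qquad q=\pi_ff/f_\pi,\qquad \psi=\pi_ff-\pi_gg=(2q-1)f_\pi .$$
Let $Z_1,\dots,Z_m$ be an independent random sample from $f_\pi$. The $i$th nearest labelled and unlabelled points to $x$ are $X_{(i)}(x)$ and $Z_{(i)}(x)$, and $Y_{(i)}(x)$ is the label of $X_{(i)}(x)$. For a kernel $K$ on $\mathbb R^d$ and $r>0$, put $K_r=r^{-d}K(\cdot/r)$.

Let $W$ be a non-increasing probability density on $[0,\infty)$ with $W(t)\le Ce^{-t/C}$ for some $C>0$. For a sample size $N$ and a real $k\ge1$, define
$$w_{N,k,i}=\int_{(i-1)/k}^{i/k}W(t)\,dt\Big/\int_0^{N/k}W(t)\,dt,\qquad i=1,\dots,N.$$
The choice $W(t)=e^{-t}$ gives the exponential weights of Lee and Soleymani (2025), with their $\ell$ equal to $1/k$. For integer $k$, the choice $W=\mathbf 1_{[0,1)}$ gives uniform weights, and $W(t)=(1+d/2)(1-t^{2/d})_+$ gives the optimal weights of Samworth (2012). Set
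$$\hat p(x)=\sum_{i=1}^nw_{n,k_1,i}\mathbf 1\{Y_{(i)}(x)=1\},\qquad \hat s(x)=\sum_{j=1}^mw_{m,k_2,j}\,\hat p(Z_{(j)}(x)).$$
The hybrid classifier $\mathscr T_{n,m,\varsigma}$ of Lee and Soleymani chooses class 1 when
$$\hat\Pi(x)=\varsigma\hat p(x)+(1-\varsigma)\hat s(x)>1/2 .$$

Our second classifier uses signed, distance-dependent weights. Fix a positive integer $\bar\beta$. Let $H$ be a bounded radial function, supported in the unit ball, with integral one and with vanishing moments of degrees $1,\dots,\bar\beta$. For a sample $\mathcal D$ of $N$ points $X_i$ with real marks $e_i$, and an integer $k<N$, define the vote
$$V_k(x;\mathcal D)=\frac1N\sum_{i=1}^kH_R\big(X_{(i)}(x)-x\big)\,e_{(i)}(x),\qquad R=\|X_{(k+1)}(x)-x\|.$$
Code the labels as $s_i=3-2Y_i\in\{-1,1\}$. Give all $n+m$ points the same pseudo-label $c\in[-1,1]$, and let the labelled points vote on the residuals:
$$\hat\psi_{c,k}(x)=V_k\big(x;\{(X_i,s_i-c)\}\big)+V_k\big(x;\{(X_i,c)\}\cup\{(Z_j,c)\}\big).\tag{1}$$
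The classifier $\mathcal T_{c,k}$ chooses class 1 when $\hat\psi_{c,k}(x)>0$.

## 3. A toy calculation

This section is motivation only. Take $d=2$, exponential weights, $m=n$, $k_1=k_2$ and $\varsigma=2$, with $f_\pi$ locally constant. After rescaling, $\hat p$ acts like the Gaussian kernel $K(y)=\pi^{-1}e^{-\|y\|^2}$ and $\hat s$ acts like $K*K$. Thus $\hat\Pi$ acts like $2K-K*K$, which is the twicing of Tukey (1977). This kernel has order four, which suggests the rate $n^{-8/(d+8)}$. Its variance factor is
$$\pi\int(2K-K*K)^2=2-\frac43+\frac14=\frac{11}{12},\qquad\text{whereas}\qquad \pi\int K^2=\frac12.\tag{2}$$

Now suppose that $f$ is rough and $g$ is smooth, and take $c=1$ in (1). The first vote estimates $\psi-f_\pi=-2\pi_gg$, which is smooth. The second estimates $f_\pi$, which is rough but needs no labels. The useful pseudo-label is therefore that of the rougher class, even where this class is improbable.

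## 4. Theory

### 4.1 Assumptions

Let $\mathcal R\subset\mathbb R^d$ be compact with non-empty interior. Put $\mathcal S=\{x\in\mathcal R:q(x)=1/2\}$ and $A^*=\{x\in\mathcal R:\psi(x)>0\}$. If a classifier $T$ assigns the subset $A_T$ of $\mathcal R$ to class 1, its regret is
$$REGRET_{\mathcal R}(T)=\mathbb E\,\mathcal E(A_T),\qquad \mathcal E(A)=\int_{A\triangle A^*}|\psi|=\int_{A^*}\psi-\int_A\psi .$$
Section 4.2 uses the following conditions.

**(R)** $\mathcal R$ is a $d$-dimensional manifold with boundary, $\mathcal S\ne\emptyset$, and the restriction of $q$ to $\partial\mathcal R$ has nonzero gradient on $\mathcal S\cap\partial\mathcal R$.

**(C)** On an open set $\mathcal X_0\subset\mathbb R^d$ containing $\mathcal R$, the densities $f,g$ have four continuous derivatives and are bounded away from zero, and $\nabla q\neq0$ wherever $q=1/2$.

These are conditions (R1), (R2) and (C2) of Lee and Soleymani (2025). We do not need their moment condition (C1) or their condition (M) that $m$ grow polynomially.

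We write $a_n\preceq b_n$ for $a_n=O(b_n)$, $a_n\prec b_n$ for $a_n=o(b_n)$, and $a_n\asymp b_n$ for $a_n\preceq b_n\preceq a_n$. Lebesgue measure is $|\cdot|$, surface measure is $\Omega$, and the unit ball has volume $\mathcal V_d$.

### 4.2 Monotonically weighted nearest neighbour

Put $h_1=(k_1/n)^{1/d}$, $h_2=(k_2/m)^{1/d}$ and $\lambda=\varsigma-1$. We allow any tuning with
$$k_1,k_2\to\infty,\qquad h_1\preceq h_2\to0,\qquad 0<\varsigma\asymp1.\tag{3}$$
This includes all tunings covered by Theorems 1 and 3 of Lee and Soleymani (2025).

The weights enter through the density $K(y)=\mathcal V_d^{-1}W(\|y\|^d)$ on $\mathbb R^d$ and the quantities
$$\mu_j=\int_0^\infty t^{2j/d}W(t)\,dt,\qquad \nu=\int_0^\infty t^{2/d}W(t)^2dt,\qquad \kappa(\lambda,\rho)=\mathcal V_d\int\{(1+\lambda)K-\lambda K*K_{1/\rho}\}^2 .$$
The distribution enters through $a=(\mathcal V_df_\pi)^{-1/d}$ and two operators, in which $\Delta$ is the Laplacian:
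$$D_1\phi=\frac{a^2\{\Delta(\phi f_\pi)-\phi\Delta f_\pi\}}{2d\,f_\pi},\qquad D_2\phi=\frac{a^4\{\Delta^2(\phi f_\pi)-\phi\Delta^2f_\pi\}}{8d(d+2)f_\pi}-\frac{(d+4)a^2\Delta f_\pi}{2d(d+2)f_\pi}D_1\phi .$$

**Theorem 1** *Assume (R), (C) and (3). Then*
$$REGRET_{\mathcal R}(\mathscr T_{n,m,\varsigma})=\int_{\mathcal S}\frac{f_\pi}{\|\nabla q\|}\Big\{\frac{\kappa(\lambda,h_1/h_2)}{4k_1}+\frac{\nu\lambda^2h_2^2}{d\,k_2}a^2\|\nabla q\|^2+B_n^2\Big\}d\Omega+o(\sigma_n^2),\tag{4}$$
*where*
$$B_n=\mu_1(h_1^2-\lambda h_2^2)D_1q+\mu_2(h_1^4-\lambda h_2^4)D_2q-\mu_1^2\lambda h_1^2h_2^2D_1^2q,$$
$$\sigma_n^2=k_1^{-1}+\lambda^2h_2^2k_2^{-1}+(h_1^2-\lambda h_2^2)^2+h_1^8+\lambda^2h_2^8 .$$

The three terms in (4) come from the labels, the positions of the unlabelled points, and the bias. Optimising them gives the following rates.

**Corollary 2** *Assume (R), (C) and $m\to\infty$. Let*
$$\theta_{n,m}=\begin{cases}n^{-4/(d+4)}\,m^{-4d/\{(d+4)(d+6)\}},& m\le n^{(d+6)/(d+8)},\\ n^{-8/(d+8)},& m> n^{(d+6)/(d+8)}.\end{cases}$$

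*(i) Take $h_2\asymp\max\{m^{-1/(d+6)},n^{-1/(d+8)}\}$, $h_1\asymp(nh_2^4)^{-1/(d+4)}$ and $\varsigma=1+h_1^2/h_2^2$. Then $REGRET_{\mathcal R}(\mathscr T_{n,m,\varsigma})\preceq\theta_{n,m}$.*

*(ii) Suppose that $D_1q$, $D_2q$ and $D_1^2q$ are linearly independent in $L^2(\mathcal S,\Omega)$. Then every tuning satisfying (3) has $REGRET_{\mathcal R}(\mathscr T_{n,m,\varsigma})\asymp\sigma_n^2\succeq\theta_{n,m}$.*

By the dislabelling strategy of Lee and Soleymani, the rate $n^{-8/(d+8)}$ is also available when $m=0$. It suffices to discard the labels of $\lceil n^{(d+6)/(d+8)}\rceil=o(n)$ points.

**Remark 1** For exponential weights and $\varsigma=1+h_1^2/h_2^2$, Theorem 1 of Lee and Soleymani (2025) has $1/2$ in place of $\kappa(\lambda,h_1/h_2)$. This agrees with (4) when $h_1\prec h_2$, but needs amending when $h_1\asymp h_2$. For example, let $d=2$, $m=n$ and $k_1=k_2=n^{1/2}$. All other terms in both theorems are then negligible, and (2) gives $\kappa=11/12$. Their upper bounds on the rate are unaffected.

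**Remark 2** The condition in part (ii) is mild. Put $b=\nabla\log f_\pi$. Apart from nonzero factors and terms of order at most two, $D_2$ is $\Delta^2+4b^\top\nabla\Delta$ and $D_1^2$ is $\Delta^2+4(1-1/d)b^\top\nabla\Delta$. Since $D_1$ has order two, the three operators are linearly independent wherever $b\ne0$. If $\mathcal S\setminus\partial\mathcal R$ contains three such points, an arbitrarily small change in the derivatives of $q$ of orders two to four at those points secures the condition.

### 4.3 Pseudo-labelling by a constant

We now let the two classes differ in smoothness. Fix a bounded open set $\mathcal X_0\supset\mathcal R$ and a constant $L$. Let $\mathcal H(\gamma)$ be the Hölder ball of radius $L$ on $\mathcal X_0$. Its members have derivatives up to order $\lceil\gamma\rceil-1$ bounded by $L$, and those of the highest order are Hölder continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $L$.

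For $1\le\alpha\le\beta$ and $c\in[-1,1]$, let $\mathcal P_c$ be the class of distributions satisfying the following conditions.

**(H1)** $f_\pi,\psi\in\mathcal H(\alpha)$, and $f_\pi\ge1/L$ on $\mathcal X_0$.

**(H2)** $|\{y\in\mathcal R:\|y-x\|\le r,\ |\psi(y)|\le t\}|\le Ltr^{d-1}$ for all $x\in\mathbb R^d$ and $r,t>0$.

**(H3)** $\psi-cf_\pi\in\mathcal H(\beta)$.

Condition (H3) says that $g$ has smoothness $\beta$ when $c=1$, and that $f$ does when $c=-1$. Condition (H2) is a local margin condition, which we show in Appendix A.1 to follow from (C). Hence any distribution satisfying (C) belongs to every $\mathcal P_c$ with $\alpha=\beta=4$, for suitable $\mathcal X_0$ and $L$.

Let $\mathscr M_{n,m}(\mathcal P)=\inf_T\sup_{\mathcal P}REGRET_{\mathcal R}(T)$, where $T$ ranges over all classifiers based on the two samples. Define
$$\varphi_{n,m}=n^{-2\beta/(2\beta+d)}+(n+m)^{-2\alpha/(2\alpha+d)} .$$

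**Theorem 3** *Let $1\le\alpha\le\beta\le\bar\beta$, and let $L$ be sufficiently large. The following hold as $n\to\infty$, uniformly in $m\ge0$.*

*(i) For each nonzero $c\in[-1,1]$, we have $\mathscr M_{n,m}(\mathcal P_c)\asymp\varphi_{n,m}$. This order is attained by $\mathcal T_{c,k}$ with $k\asymp1/\varphi_{n,m}$.*

*(ii) $\mathscr M_{n,m}(\mathcal P_1\cup\mathcal P_{-1})\asymp\varphi_{n,m}+n^{-2\alpha/(2\alpha+1)}$.*

*The lower bounds remain valid if the classes are restricted to distributions satisfying (C).*

When $\alpha=\beta=4$, the minimax order is $n^{-8/(d+8)}$ for every $m$. No classifier can therefore improve uniformly on the final rate in Corollary 2. When $\beta>\alpha$, the supervised minimax order over $\mathcal P_c$ is still $n^{-2\alpha/(2\alpha+d)}$, and $\mathcal T_{c,k}$ beats it as soon as $m\succ n$.

**Remark 3** Let $\alpha=4$ and $\beta\ge4d$, as is the case under (C) when one class is normal. Even if we do not know which class is the smooth one, the minimax regret is $n^{-8/9}+(n+m)^{-8/(d+8)}$. Unlabelled points are then as valuable for the rate as labelled ones until $m\asymp n^{(d+8)/9}$. Beyond that size the rate does not depend on $d$.

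**Remark 4** The smoothness needed for the rate $n^{-8/(d+8)}$ can also be lowered. If $g$ has four derivatives and $f$ is merely Lipschitz, $\mathcal T_{1,k}$ attains this rate once $m\succeq n^{4(d+2)/(d+8)}$. The supervised minimax rate over the same class is $n^{-2/(d+2)}$.

### 4.4 Tuning by smoothed validation

Under a margin condition with exponent one, standard aggregation of $M$ classifiers leaves a remainder of order $(n^{-1}\log M)^{2/3}$ (Lecué, 2007). This can exceed the rates above, so we smooth the validation score.

Set aside a set $I$ of $\lfloor n/2\rfloor$ labelled points, and train candidates $T_1,\dots,T_M$ on the remaining data. Identify each candidate $T$ with the set $A_T$, and define
$$\hat J_\delta(A)=\frac1{\lfloor n/2\rfloor}\sum_{i\in I}s_i\,(H_\delta*\mathbf 1_A)(X_i).$$
Let $\mathcal C_0$ contain all candidates. For $l=0,\dots,\lfloor\log_2n\rfloor$, put $\delta_l=2^l/n$, $\tau_l=2^{-l}(\log n)^3$ and
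$$\mathcal C_{l+1}=\Big\{A\in\mathcal C_l:\hat J_{\delta_l}(A)\ge\max_{A'\in\mathcal C_l}\hat J_{\delta_l}(A')-\tau_l\Big\}.$$
Let $\hat T$ be the first candidate to survive all rounds.

**Theorem 4** *Let $1\le\alpha\le\bar\beta$ and $M\le n^2$. Uniformly over all candidates and all distributions satisfying (H1) and (H2),*
$$REGRET_{\mathcal R}(\hat T)\le\{1+o(1)\}\min_{j\le M}REGRET_{\mathcal R}(T_j)+O\big\{n^{-2\alpha/(2\alpha+1)}(\log n)^3\big\}.$$

No regularity is required of the candidates. We apply the theorem to the classifiers $\mathcal T_{c,k}$ with $c\in\{j/n:j=-n,\dots,n\}$ and with $k$ a power of two in $[8,n/2)$. The resulting classifier $\hat{\mathcal T}$ does not depend on $\alpha$, $\beta$, $c$ or $L$.

**Corollary 5** *(i) For all $1\le\alpha\le\beta\le\bar\beta$, uniformly over $m\ge0$ and $\bigcup_{|c|\le1}\mathcal P_c$,*
$$REGRET_{\mathcal R}(\hat{\mathcal T})\preceq\varphi_{n,m}+n^{-2\alpha/(2\alpha+1)}(\log n)^3 .$$
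*For large $L$ this is the minimax order if $\beta<\alpha d$, and is within a factor $(\log n)^3$ of it otherwise.*

*(ii) If $d\ge2$ and $\bar\beta\ge4$, then $REGRET_{\mathcal R}(\hat{\mathcal T})=o(n^{-8/(d+8)})$ for each fixed distribution satisfying (C), whatever the size of $m\ge0$.*

## 5. Concluding remarks

Unlabelled data play two roles in hybrid classification. In $\mathscr T_{n,m,\varsigma}$ they correct bias, and $o(n)$ of them bring the regret down to the minimax order for four derivatives. In $\mathcal T_{c,k}$ they estimate the rough part of the Bayes rule. This beats the supervised minimax rate when the classes differ in smoothness, and Theorem 3 shows that no such gain is possible when $\alpha=\beta$.

We have not determined whether a logarithmic factor is necessary in Corollary 5 when $\beta\ge\alpha d$. Our results are asymptotic, and we have not studied the finite-sample behaviour of the thresholds $\tau_l$.

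## Appendix

Below, $C$ is a positive constant which may change between occurrences, and $\|\cdot\|_r$ is the $L^r(\mathbb P)$ norm. The symbols $O_4$ and $o_4$ denote bounds in $\|\cdot\|_4$ that are uniform in the test point. Put $\mathcal R_j=\{x:\operatorname{dist}(x,\mathcal R)\le jr_0\}$, with $r_0>0$ so small that $\mathcal R_3\subset\mathcal X_0$.

We use two elementary facts repeatedly. First, if $\xi_i$ are independent and centred with $|\xi_i|\le b_i$, then $\mathbb E(\sum\xi_i)^4\le3(\sum b_i^2)^2$. Second, if $U_i$ is the $i$th order statistic of $N$ standard uniform variables, the binomial Chernoff bounds give
$$\|NU_i/i-1\|_r\le C_r\,i^{-1/2},\qquad r\ge1.\tag{A1}$$

### A.1 Proof of Theorem 1

*Step 1: from moments to regret.* We first check that (C) implies (H2). On $\mathcal S$ we have $\nabla\psi=2f_\pi\nabla q\ne0$. Cover $\mathcal S$ by finitely many open cubes, on each of which some partial derivative of $\psi$ is bounded away from zero. On the rest of $\mathcal R$ we have $|\psi|\ge t_0>0$. Fubini's theorem gives (H2) for $t<t_0$. For $t\ge t_0$ it follows from $\min\{\mathcal V_dr^d,|\mathcal R|\}\le Cr^{d-1}$.

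Condition (H2) implies $|\{x\in\mathcal R:|\psi(x)|\le t\}|\le Ct$. Suppose that $T$ chooses class 1 when $\hat\psi>0$, and that $\|\hat\psi(x)-\psi(x)\|_4\le\sigma$ on $\mathcal R$. The probability $P_T(x)$ that $T$ disagrees with the Bayes rule at $x$ is at most $\sigma^4/\psi(x)^4$. Summing over dyadic ranges of $|\psi|$ gives, for $M\ge1$,
$$\int_{\mathcal R\cap\{|\psi|>M\sigma\}}|\psi|P_T\le C\sigma^2/M^2,\qquad REGRET_{\mathcal R}(T)\le C\sigma^2.\tag{A2}$$

*Step 2: a single weighted average.* Consider a sample of size $N$ from $f_\pi$ and weights $w_i=w_{N,k,i}$, where $k\to\infty$ and $h=(k/N)^{1/d}\to0$. Note that $w_i\le Ck^{-1}e^{-i/(Ck)}$. Define $S\phi(z)=\sum_iw_i\phi(X_{(i)}(z))$.

For $z\in\mathcal R_1$, let $R_i=\|X_{(i)}(z)-z\|$ and $U_i=F_z(R_i)$, where $F_z(r)=\mathbb P(\|X_1-z\|\le r)$. The $U_i$ are uniform order statistics. We have $U_i\asymp R_i^d$ if $R_i\le r_0$, and $U_i\ge1/C$ otherwise.

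Fix $\gamma>0$. By (A1), $\|U_i^\gamma-(i/N)^\gamma\|_4\le C(i/N)^\gamma i^{-1/2}$. Also $|t^\gamma-(i/k)^\gamma|\le C(i/k)^\gamma/i$ for $t\in[(i-1)/k,i/k]$. Since $\sum_iw_i(i/k)^\gamma i^{-1/2}\le Ck^{-1/2}$, and the tail of $W$ beyond $N/k=h^{-d}$ is exponentially small,
$$\sum_iw_iU_i^\gamma=h^{d\gamma}\Big\{\int_0^\infty t^\gamma W(t)\,dt+O_4(k^{-1/2}+h^4)\Big\},\qquad k\sum_iw_i^2U_i^{2/d}=h^2\{\nu+o_4(1)\}.\tag{A3}$$
The second relation also uses dominated convergence, with $kw_{\lceil kt\rceil}\to W(t)$ almost everywhere.

Let $\varepsilon(u)$ denote any bounded quantity tending to zero as $u\to0$, uniformly in $z$. For each $\eta>0$ we have $|\varepsilon(u)|\le\eta+C_\eta u$. Hence (A3) gives
$$\sum_iw_iU_i^\gamma|\varepsilon(U_i)|=o_4(h^{d\gamma}).\tag{A4}$$

Given all the radii, the points $X_{(i)}(z)$ are independent. Each is distributed on its sphere with density proportional to $f_\pi$. By Taylor's theorem, the uniform average of a $C^4$ function $\phi$ over the sphere of radius $r$ about $z$ is
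$$\phi(z)+\frac{r^2\Delta\phi(z)}{2d}+\frac{r^4\Delta^2\phi(z)}{8d(d+2)}+o(r^4).$$
Integrating this formula for $f_\pi$ shows that $u=F_z(r)$ satisfies
$$u=\frac{r^d}{a^d}\Big\{1+\frac{r^2\Delta f_\pi}{2(d+2)f_\pi}+O(r^4)\Big\},\qquad r^2=a^2u^{2/d}-\frac{a^4u^{4/d}\Delta f_\pi}{d(d+2)f_\pi}+O(u^{6/d}).$$
Let $\phi$ be bounded on $\mathbb R^d$ and $C^4$ near $\mathcal R_2$. Dividing the spherical average of $\phi f_\pi$ by that of $f_\pi$, and substituting for $r^2$, gives
$$\mathbb E[\phi(X_{(i)}(z))\mid R_i]=\phi(z)+U_i^{2/d}D_1\phi(z)+U_i^{4/d}\{D_2\phi(z)+\varepsilon(U_i)\}.$$
This also holds for $R_i>r_0$, because then $U_i\ge1/C$. If $\phi$ is only $C^2$, the right side becomes $\phi(z)+U_i^{2/d}\{D_1\phi(z)+\varepsilon(U_i)\}$.

In either case $|\phi(X_{(i)}(z))-\phi(z)|\le CU_i^{1/d}$. By (A3), the centred part $\xi_\phi=S\phi-\mathbb E[S\phi\mid R_1,\dots,R_N]$ is therefore $O_4(hk^{-1/2})$. If $\phi$ is merely continuous, then $|\phi(X_{(i)}(z))-\phi(z)|\le\eta+C_\eta U_i$. Using (A3) and (A4), we obtain on $\mathcal R_1$
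$$S\phi-\phi=\begin{cases}\mu_1h^2D_1\phi+\mu_2h^4D_2\phi+\xi_\phi+o_4(h^4+hk^{-1/2}),&\phi\in C^4,\\ \mu_1h^2D_1\phi+o_4(h^2)+O_4(hk^{-1/2}),&\phi\in C^2,\\ o_4(1),&\phi\in C^0.\end{cases}\tag{A5}$$

For small $R_i$, the direction of $X_{(i)}(z)-z$ has density $1+O(R_i)$ relative to the uniform law. Thus
$$\operatorname{Var}\{q(X_{(i)}(z))\mid R_i\}=U_i^{2/d}\{a(z)^2\|\nabla q(z)\|^2/d+\varepsilon(U_i)\}.$$
Moreover $\sum_iw_i^4U_i^{4/d}=O_4(h^4k^{-3})$. Lyapunov's theorem, applied given the radii, shows that as $z\to x_0\in\mathcal S$,
$$k^{1/2}h^{-1}\xi_q(z)\ \Rightarrow\ N\big(0,\ \nu a(x_0)^2\|\nabla q(x_0)\|^2/d\big).\tag{A6}$$

*Step 3: decomposition of the hybrid vote.* Let $S_1$ and $S_2$ be the operators of Step 2 for the labelled and unlabelled samples. Let $\mathcal F$ be generated by all the $X_i$ and $Z_j$. Then
$$\mathbb E[\hat\Pi\mid\mathcal F]=S_1q-\lambda(S_2S_1q-S_1q).$$
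Set $D_1q$ and $D_2q$ to zero outside $\mathcal R_3$. They are respectively $C^2$ and continuous near $\mathcal R_2$. Write
$$S_1q=q+\mu_1h_1^2D_1q+\mu_2h_1^4D_2q+\zeta .$$
The function $\zeta$ is bounded, is independent of the $Z_j$, and by (A5) equals $o_4(h_1^4+k_1^{-1/2})$ on $\mathcal R_1$.

For $x\in\mathcal R$, the total weight that $S_2$ gives to points outside $\mathcal R_1$ is $O_4(h_2^5)$, by (A3) with $\gamma=5/d$. Conditioning on the $Z_j$ and using Minkowski's inequality gives $\lambda S_2\zeta=o_4(\sigma_n)$ on $\mathcal R$. Now apply the three cases of (A5), for $S_2$, to $q$, $D_1q$ and $D_2q$. Since $h_1\preceq h_2$, we find that on $\mathcal R$
$$\hat\Pi-q=B_n+\Xi-\lambda\xi_q+o_4(\sigma_n).\tag{A7}$$
Here $\xi_q$ refers to the unlabelled sample and $\Xi=\hat\Pi-\mathbb E[\hat\Pi\mid\mathcal F]$.

Let $v_i(z)$ be the weight of $X_i$ in $\hat p(z)$. Then
$$\Xi(x)=\sum_i\{(1+\lambda)v_i(x)-\lambda S_2v_i(x)\}\{\mathbf 1(Y_i=1)-q(X_i)\}.$$
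The coefficients are bounded by $C/k_1$, and their absolute values sum to at most $C$. Hence $\Xi=O_4(k_1^{-1/2})$, and so $\hat\Pi-q=O_4(\sigma_n)$.

*Step 4: the variance due to the labels.* It suffices to prove (4) along subsequences on which $\lambda\to\lambda_0$ and $\rho=h_1/h_2\to\rho_0\in[0,\infty)$. Fix $x_0\in\mathcal S$, put $a_0=a(x_0)$, and define
$$\Sigma_n(z,z')=k_1\sum_iv_i(z)v_i(z')q(X_i)\{1-q(X_i)\},\qquad \Sigma(u)=\tfrac14\mathcal V_d(K*K)(u).$$
The $\Sigma_n$ are uniformly bounded. The function $\Sigma$ is continuous on $\mathbb R^d\cup\{\infty\}$, with $\Sigma(\infty)=0$. We claim that
$$\Sigma_n(z_n,z_n')\overset{p}\to\Sigma(u)\quad\text{if }z_n,z_n'\to x_0\text{ and }\frac{z_n'-z_n}{a_0h_1}\to u\in\mathbb R^d\cup\{\infty\}.\tag{A8}$$

Put $y_i=(X_i-z_n)/(a_0h_1)$. For bounded measurable $\phi$ of bounded support,
$$k_1^{-1}\sum_i\phi(y_i)\overset p\to\mathcal V_d^{-1}\int\phi,\tag{A9}$$
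because the mean converges and the variance is $O(1/k_1)$.

Let $u$ be finite. Apply (A9) to balls centred at $u$, and use monotonicity in the radius. The rank of $X_i$ among the neighbours of $z_n'$ is then $k_1\{\|y_i-u\|^d+o_p(1)\}$, uniformly over $\|y_i\|\le M$. Since $W$ is monotone, for each $\eta>0$ all these points satisfy, with probability tending to one,
$$W(\|y_i-u\|^d+\eta)\le k_1v_i(z_n')\le(1+\eta)W\big((\|y_i-u\|^d-\eta)_+\big).$$
The same bounds hold for $k_1v_i(z_n)$ with $u=0$. If $u=\infty$, then (A9) centred at $z_n'$ shows that the ranks exceed any fixed multiple of $k_1$. In that case $k_1v_i(z_n')=o_p(1)$ uniformly over $\|y_i\|\le M$.

Applying (A9) to the bounds with $u=0$ and letting $\eta\to0$, we see that the probability measure $\sum_iv_i(z_n)\delta_{y_i}$ converges weakly, in probability, to the law with density $K$. Points with $\|y_i\|>M$ therefore contribute at most $C\int_{\|y\|>M}K+o_p(1)$ to $\Sigma_n(z_n,z_n')$. At the other points, $q(1-q)\to1/4$ uniformly. Applying (A9) to products of the bounds, and letting $\eta\to0$ and then $M\to\infty$, proves (A8).

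Let $x_n\to x_0$. By (A8) and compactness, for each $M$,
$$\sup_{\|y\|,\|y'\|\le M}\mathbb E\big|\Sigma_n(x_n+a_0h_2y,\,x_n+a_0h_2y')-\Sigma\{(y-y')/\rho\}\big|\to0.$$
Let $Q_n$ put mass $w_{m,k_2,j}$ at $\{Z_{(j)}(x_n)-x_n\}/(a_0h_2)$, and set $\Lambda_n=(1+\lambda)\delta_0-\lambda Q_n$. The measure $Q_n$ is independent of $\Sigma_n$. By the argument just given, it converges weakly in probability to the law with density $K$. Consequently
$$\begin{aligned}k_1\operatorname{Var}\{\Xi(x_n)\mid\mathcal F\}&=\iint\Sigma_n(x_n+a_0h_2y,\,x_n+a_0h_2y')\,\Lambda_n(dy)\Lambda_n(dy')\\&=\iint\Sigma\{(y-y')/\rho\}\,\Lambda_n(dy)\Lambda_n(dy')+o_p(1).\end{aligned}$$

If $\rho_0>0$, the last integral tends in probability to $\kappa(\lambda_0,\rho_0)/4$. If $\rho_0=0$, only the term $\delta_0\otimes\delta_0$ survives, because $\Sigma(\infty)=0$ and the limit of $Q_n$ has no atoms. The limit is then $\kappa(\lambda_0,0)/4$, where $\kappa(\lambda,0)=(1+\lambda)^2\int W^2$. The same reasoning with $K$ in place of $Q_n$ shows that this extension of $\kappa$ is continuous.

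Given $\mathcal F$, the summands of $k_1^{1/2}\Xi(x_n)$ are independent and bounded by $Ck_1^{-1/2}$. Its conditional characteristic function therefore tends in probability to that of $N(0,\kappa(\lambda_0,\rho_0)/4)$. Since $\xi_q$ is $\mathcal F$-measurable, this convergence holds jointly with (A6), with independent limits.

*Step 5: integration across the boundary.* Pass to a further subsequence on which $k_1^{-1/2}$, $\lambda h_2k_2^{-1/2}$ and the three coefficients of $B_n$, each divided by $\sigma_n$, converge. All these ratios are bounded. By (A7), whenever $x_n\in\mathcal R$ tends to $x_0\in\mathcal S$,
$$\{\hat\Pi(x_n)-q(x_n)\}/\sigma_n\Rightarrow G(x_0).$$
Here $G(x_0)$ is normal, possibly degenerate. Its second moment is the limit of $\sigma_n^{-2}$ times the braces in (4).

As in Samworth (2012), use the normal coordinates
$$x=x_0+\sigma_nt\,\nabla q(x_0)/\|\nabla q(x_0)\|^2,$$
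where $|t|\le M$, $q(x_0)=1/2$ and $x_0$ is interior to $\mathcal R_1$. For large $n$ this map is injective, and its image contains all $x\in\mathcal R$ with $|q(x)-1/2|\le M\sigma_n/2$. Its Jacobian is $\sigma_n\{1+o(1)\}/\|\nabla q(x_0)\|$, and $q(x)-1/2=\sigma_n\{t+o(1)\}$.

By (A2) with $\hat\psi=(2\hat\Pi-1)f_\pi$, the rest of $\mathcal R$ contributes at most $C\sigma_n^2/M^2$ to the regret. By (R), $\Omega(\mathcal S\cap\partial\mathcal R)=0$. Dominated convergence, followed by $M\to\infty$, gives
$$\frac{REGRET_{\mathcal R}(\mathscr T_{n,m,\varsigma})}{\sigma_n^2}\to\int_{\mathcal S}\frac{f_\pi}{\|\nabla q\|}\int_0^\infty2t\{\mathbb P(G\le-t)+\mathbb P(G>t)\}\,dt\,d\Omega=\int_{\mathcal S}\frac{f_\pi\,\mathbb EG^2}{\|\nabla q\|}d\Omega .$$
This proves (4). ∎

### A.2 Proof of Corollary 2

(i) Since $nh_2^{d+8}\succeq1$ and $mh_2^{d+6}\succeq1$, we have $h_1\preceq h_2$ and $k_2\succeq h_2^{-6}$. Also $k_1^{-1}\asymp h_1^4h_2^4\asymp\theta_{n,m}$. Hence (3) holds, and
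$$\sigma_n^2\preceq k_1^{-1}+h_1^4/(h_2^2k_2)+h_1^4h_2^4\preceq\theta_{n,m}.$$

(ii) The function $\kappa$ is continuous on $(-1,\infty)\times[0,\infty)$. It is positive at $\rho=0$ by its formula, and for $\rho>0$ because the function being squared integrates to one. It is therefore bounded away from zero under (3). By linear independence, the contribution of $B_n^2$ to (4) has order
$$(h_1^2-\lambda h_2^2)^2+(h_1^4-\lambda h_2^4)^2+\lambda^2h_1^4h_2^4 .$$
This dominates $h_1^8$, since $h_1^4=h_1^2(h_1^2-\lambda h_2^2)+\lambda h_1^2h_2^2$. It then also dominates $\lambda^2h_2^8$. So the regret has order $\sigma_n^2$.

If $|h_1^2-\lambda h_2^2|\ge h_1^2/2$, then $\sigma_n^2\succeq(nh_1^d)^{-1}+h_1^4\ge n^{-4/(d+4)}\ge\theta_{n,m}$. Otherwise $\lambda\ge h_1^2/(2h_2^2)$, and
$$\sigma_n^2\succeq\frac1{nh_1^d}+h_1^8+h_1^4\Big(\frac1{mh_2^{d+2}}+h_2^4\Big)\ge\frac1{nh_1^d}+h_1^8+h_1^4m^{-4/(d+6)}\ge\theta_{n,m}.\qquad∎$$

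### A.3 Proof of Theorem 3

*Upper bound in (i).* Consider a random sample $\mathcal D$ of size $N$ with feature density $f_\pi$ and marks $|e_i|\le2$. Put $\phi(x)=\mathbb E[e_1\mid X_1=x]f_\pi(x)$. Let $x\in\mathcal R$, $8\le k<N$ and $U=F_x(R)$, so that $U$ is the $(k+1)$th uniform order statistic. By (H1),
$$C^{-1}\min(R,r_0)^d\le U\le CR^d .$$

Given $R$, the $k$ nearer marked points, in random order, are independent with their law conditioned on the ball of radius $R$ about $x$. Each summand of $V_k$ has conditional mean $H_R*\phi(x)/(NU)$ and is bounded by $C/(NU)$.

Now $\mathbb EU^{-8}=\prod_{j=0}^7(N-j)/(k-j)$, so $\|k/(NU)\|_8\le C$. With (A1) this gives $\|k/(NU)-1\|_4\le Ck^{-1/2}$. Hence
$$\|V_k(x;\mathcal D)-\phi(x)\|_4\le Ck^{-1/2}+C\|H_R*\phi(x)-\phi(x)\|_8.\tag{A10}$$
Let $\phi\in\mathcal H(\gamma)$ with $\gamma\le\bar\beta$. Then $|H_R*\phi(x)-\phi(x)|\le C\min(R,r_0)^\gamma\le CU^{\gamma/d}$. This follows from Taylor's theorem when $R\le r_0$, and from $\int|\phi|\le2$ when $R>r_0$. By (A1), the last term of (A10) is at most $C(k/N)^{\gamma/d}$.

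The two votes in (1) have $\phi=\psi-cf_\pi$ and $\phi=cf_\pi$. Uniformly over $\mathcal P_c$ and $x\in\mathcal R$, therefore,
$$\|\hat\psi_{c,k}(x)-\psi(x)\|_4^2\le C\big[k^{-1}+(k/n)^{2\beta/d}+\{k/(n+m)\}^{2\alpha/d}\big].\tag{A11}$$
For $k\asymp1/\varphi_{n,m}$ this is $O(\varphi_{n,m})$, and (A2) bounds the regret.

*A deviation bound for the smoothed score.* Assume only (H1) and (H2). Fix a measurable $A\subset\mathcal R$ and $\delta\le\min(r_0,1)$. Put
$$E=A\triangle A^*,\qquad \Theta_\delta(A)=\hat J_\delta(A)-\hat J_\delta(A^*)+\mathcal E(A).$$
For every $t>0$ we have $|E|\le Ct+\mathcal E(A)/t$, so $|E|\le C\mathcal E(A)^{1/2}$. Hence
$$|\mathbb E\,\Theta_\delta(A)|\le\int_E|H_\delta*\psi-\psi|\le C\delta^\alpha\mathcal E(A)^{1/2}.$$
Each summand $s_i\{H_\delta*(\mathbf 1_A-\mathbf 1_{A^*})\}(X_i)$ is bounded by $\int|H|$. Its second moment is at most
$$C\delta^{-d}\iint_{E\times E}\mathbf 1\{\|x-y\|\le2\delta\}\,dx\,dy .$$
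By symmetry we may restrict the integral to $|\psi(y)|\le|\psi(x)|$, at the cost of a factor two. Integrating over $y$ with (H2) then bounds the second moment by $C\delta^{-1}\int_E|\psi|=C\mathcal E(A)/\delta$.

By Bernstein's inequality, with probability at least $1-2e^{-t}$ and for all $\eta\in(0,1]$,
$$|\Theta_\delta(A)|\le C\mathcal E(A)^{1/2}\Big\{\delta^\alpha+\Big(\frac t{n\delta}\Big)^{1/2}\Big\}+\frac{Ct}n\le\eta\,\mathcal E(A)+\frac C\eta\Big(\delta^{2\alpha}+\frac t{n\delta}\Big).\tag{A12}$$

*Upper bound in (ii).* Train $\mathcal T_{1,k}$ and $\mathcal T_{-1,k}$ without the points in $I$, taking $k\asymp1/\varphi_{n,m}$. Select the one with the larger $\hat J_\delta$, where $\delta=n^{-1/(2\alpha+1)}$. Condition on the training data and apply (A12) with $\eta=1/2$. With probability at least $1-4e^{-t}$, the selected value of $\mathcal E$ is at most three times the smaller value, plus $C(1+t)\delta^{2\alpha}$. Integrating over $t$ and using part (i) gives the bound.

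*Lower bounds.* We use Assouad's method (Tsybakov, 2009, Chapter 2). After a translation, $\mathcal R$ contains a cube $[-r_1,r_1]^d$. Let $\mathcal B$ be an open ball about the origin, of radius $r_2$, containing the closure of $\mathcal X_0$. Put $b=(2r_2|\mathcal B|)^{-1}$, and consider distributions on $\mathcal B$ given by
$$f_\pi=|\mathcal B|^{-1}+u_1,\qquad\psi(x)=bx_d+u_2(x).$$
Here $u_1,u_2$ are smooth, uniformly small, supported in the cube, and have integral zero. Then $(f_\pi\pm\psi)/2$ are bounded away from zero on $\mathcal B$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the divergence between the laws of the data under two such distributions is at most
$$C(n+m)\int(u_1-u_1')^2+Cn\int(u_2-u_2')^2.\tag{A13}$$

Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\int\chi=0$ and $\chi=1$ on $[-1/2,1/2]^d$. For $h\le r_1$, choose $J=\lfloor r_1/h\rfloor^{d-1}$ disjoint open cubes of side $2h$ in $[-r_1,r_1]^d$, with centres $z_j$ on $\{x_d=0\}$. Put $\chi_j=\chi\{(\cdot-z_j)/h\}$ and $\Psi_\omega=\epsilon\sum_j\omega_j\chi_j$ for $\omega\in\{-1,1\}^J$. With a small constant $\epsilon_0$, define three families.

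(a) Take $(u_1,u_2)=(0,\Psi_\omega)$, with $h=r_1n^{-1/(2\beta+d)}$ and $\epsilon=\epsilon_0h^\beta$.

(b) Take $(u_1,u_2)=(\Psi_\omega,c\Psi_\omega)$, with $h=r_1(n+m)^{-1/(2\alpha+d)}$ and $\epsilon=\epsilon_0h^\alpha$.

(c) Take instead $J=1$ and the single ridge $\chi_1(x)=\chi(x_1/r_1,\dots,x_{d-1}/r_1,x_d/h)$. Set $(u_1,u_2)=(\epsilon\chi_1,\omega_1\epsilon\chi_1)$, with $h=r_1n^{-1/(2\alpha+1)}$ and $\epsilon=\epsilon_0h^\alpha$.

The perturbations have Hölder norm at most $C\epsilon_0$, of order $\beta$ in (a) and of order $\alpha$ in all three cases. The function $\psi-cf_\pi$ is affine on $\mathcal B$ in (b), and $\psi-\omega_1f_\pi$ is affine in (c). Since $\alpha\ge1$, we have $\partial\psi/\partial x_d\ge b/2$ for small $\epsilon_0$, which gives (H2) and (C). For large $L$, families (a) and (b) thus lie in $\mathcal P_c$, and each member of (c) lies in $\mathcal P_{\omega_1}$.

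Change one sign $\omega_j$. The bound (A13) is then at most $Cn\epsilon^2h^d$, $C(n+m)\epsilon^2h^d$ and $Cn\epsilon^2h$ in the three cases. Each is at most $C\epsilon_0^2$. By Pinsker's inequality the total variation distance is at most $1/2$ for small $\epsilon_0$.

Let $c'=c$ in (b) and $c'=1$ otherwise, and put
$$E_j=\{x:\chi_j(x)=1,\ |x_d|\le|c'|\epsilon/(2b)\}.$$
On $E_j$ we have $|\psi|\ge|c'|\epsilon/2$, and $\psi$ has the sign of $c'\omega_j$. Averaged over $\omega$, any classifier therefore disagrees with the Bayes rule at each point of $E_j$ with probability at least $1/4$. Since $\sum_j|E_j|\succeq\epsilon$, its average regret is at least of order $\epsilon^2$. Families (a) and (b) give the two terms of $\varphi_{n,m}$, and family (c) gives $n^{-2\alpha/(2\alpha+1)}$. ∎

### A.4 Proof of Theorem 4

Condition on the candidates. Let $l_*$ be the largest $l$ with $\delta_l\le n^{-1/(2\alpha+1)}$. For $l\le l_*$ we have $\delta_l^{2\alpha}\le(n\delta_l)^{-1}=2^{-l}$.

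Apply (A12) with $t=4\log n$ and $\eta=(\log n)^{-3/2}$. For large $n$, a union bound shows that with probability at least $1-1/n$,
$$|\Theta_{\delta_l}(A)|\le\eta\,\mathcal E(A)+C2^{-l}(\log n)^{5/2}\le\eta\,\mathcal E(A)+\tau_l/2$$
for all $A\in\mathcal C_0$ and $l\le l_*$. On this event, any two candidates satisfy
$$\hat J_{\delta_l}(A')-\hat J_{\delta_l}(A)\le(1+\eta)\mathcal E(A)-(1-\eta)\mathcal E(A')+\tau_l,\qquad l\le l_*.\tag{A14}$$

Let $A$ attain $\mathcal E_l=\min_{\mathcal C_l}\mathcal E$. If $A$ survives round $l$, then $\mathcal E_{l+1}=\mathcal E_l$. If it does not, take $A'$ to be a maximiser of $\hat J_{\delta_l}$ over $\mathcal C_l$, which does survive. The left side of (A14) then exceeds $\tau_l$. In both cases
$$\mathcal E_{l+1}\le\frac{1+\eta}{1-\eta}\,\mathcal E_l .$$

In round $l_*$, take $A'=A_{\hat T}$, which belongs to $\mathcal C_{l_*+1}$. The left side of (A14) is at least $-\tau_{l_*}$. Hence
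$$\mathcal E(A_{\hat T})\le\Big(\frac{1+\eta}{1-\eta}\Big)^{l_*+1}\mathcal E_0+\frac{2\tau_{l_*}}{1-\eta}.$$
Here $\eta l_*\to0$ and $\tau_{l_*}\le2n^{-2\alpha/(2\alpha+1)}(\log n)^3$. The exceptional event contributes $O(1/n)$ to the regret, and $\mathbb E\,\mathcal E_0\le\min_jREGRET_{\mathcal R}(T_j)$. Taking expectations completes the proof. ∎

### A.5 Proof of Corollary 5

(i) There are at most $n^2$ candidates for large $n$. Given a distribution in $\mathcal P_c$, choose grid values $c'$ and $k$ with $|c'-c|\le1/n$ and $k\asymp1/\varphi_{n,m}$. The difference $\hat\psi_{c',k}-\hat\psi_{c,k}$ equals $c'-c$ times a difference of two votes with unit marks. By (A10) it is $O_4(1/n)$. By (A11) and (A2), this candidate has regret $O(\varphi_{n,m})$, and Theorem 4 gives the bound. Optimality follows from Theorem 3(ii), since $2\beta/(2\beta+d)<2\alpha/(2\alpha+1)$ exactly when $\beta<\alpha d$.

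(ii) Take the candidates with $c=0$, and fix $\eta>0$. The fourth derivatives of $\psi$ are uniformly continuous on $\mathcal R_1$, and the moments of $H$ of degrees one to four vanish. Hence $|H_r*\psi-\psi|\le\eta r^4+C_\eta r^5$ on $\mathcal R$ for $r\le r_0$. By (A10) and (A2),
$$REGRET_{\mathcal R}(\mathcal T_{0,k})\le C\{k^{-1}+\eta^2(k/n)^{8/d}\}+C_\eta(k/n)^{10/d}.$$
Choose $k$ within a factor two of $\eta^{-2d/(d+8)}n^{8/(d+8)}$. For large $n$ the right side is at most $C\eta^{2d/(d+8)}n^{-8/(d+8)}$.

Theorem 4 applies with $\alpha=4$. Its remainder $n^{-8/9}(\log n)^3$ is $o(n^{-8/(d+8)})$ for $d\ge2$. Since $\eta$ was arbitrary, the result follows. ∎
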